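# Soft Condorcet Optimization Finds the Condorcet Winner at Every Learning Rate, but Not in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Background:** Soft Condorcet Optimization (SCO) ranks agents by running stochastic gradient descent (SGD) on a nonconvex loss. Its known Condorcet guarantees describe the global minimum, which SGD need not find. Weighting comparisons by their positions in the votes breaks even these guarantees.

**Objectives and Research Questions:** We ask whether the optimizer itself finds the Condorcet winner, how long this takes, and whether top-weighting can preserve the guarantee.

**Methods:** We analyze the unclipped rating updates directly, using martingale bounds on averages of rating gaps. For lower bounds we pass to a logarithmic scaling limit.

**Results:** From any initialization, and with any constant learning rate and batch size, SGD almost surely ranks the Condorcet winner strictly first from some step onward. More generally, every dominant set ends up above its complement, even if an adversary controls all comparisons within the two sets. The guarantee survives every positive weighting by positions on the current leaderboard. Convergence is not polynomial in the numbers of agents $m$ and votes $n$. From equal ratings, exact gradient descent can need $n^{\Omega(\log m/\log\log m)}$ steps for a Condorcet winner and $n^{\Omega(\sqrt m)}$ steps for the Smith set.

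**Conclusions:** SCO is Condorcet-consistent as an algorithm, and it can be top-weighted without losing this property. Flat regions of the loss can delay it for a long time, but never permanently.

## KEYWORDS

agent evaluation; social choice; ranking; stochastic gradient descent

## 1 INTRODUCTION

An agent that beats every rival head to head should lead the leaderboard. Lanctot et al. [8] designed SCO with this requirement in mind, and proved that a global minimum of their loss gives such an agent the maximum rating. They noted that the method used in practice, SGD, comes with no guarantee.

Koivula [7] made this gap visible. When disagreements near the top of a vote are weighted more heavily, the guarantee for the global minimum is lost. Yet on large instances, the weighted optimizer found Condorcet winners more often than the standard one. Koivula hypothesized that standard SCO is held back by local minima or flat regions. These findings call for a theory of the iterates.

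Our contributions are as follows:

1. We prove that unclipped SGD almost surely separates every dominant set from its complement, at any learning rate and with an explicit time bound (Theorem 1). To our knowledge, this is the first Condorcet guarantee for the stochastic iterates of SCO.
2. We obtain a top-weighted SCO with an unconditional guarantee, by reading the weights off the current leaderboard (Corollary 1).
3. We show that a nonconstant loss has no interior local minima (Proposition 1), and that its flat regions rule out any polynomial time bound (Theorem 2).

## 2 BACKGROUND AND RELATED WORK

### 2.1 Agent Evaluation

Let $\mathcal A$ be a set of $m\ge2$ agents. A profile $[\succ]$ consists of $n$ votes, each a strict ranking of some of the agents. Let $\chi_v(a,b)$ be $1$ if vote $v$ ranks $a$ above $b$, $-1$ if it ranks $b$ above $a$, and $0$ otherwise. The *margin* is $M(a,b)=\sum_v\chi_v(a,b)$.

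A nonempty set $P$ is *dominant* if $M(p,q)>0$ for all $p\in P$ and $q\notin P$. The smallest dominant set is the *Smith set* [13]. If it has one member, that member is the *Condorcet winner*. Ranking every dominant set above its complement is known as the extended Condorcet criterion [4].

Elo can fail to top-rank a Condorcet winner [8], and Ge et al. [5] prove related failures for convex losses in reward learning. An et al. [1] study smooth Kemeny and Copeland losses. They analyze population optima and explicitly leave optimization dynamics aside.

### 2.2 Soft Condorcet Optimization

SCO assigns ratings $\theta_a$ and ranks agents by sorting them. We rescale so that the temperature is $1$ and write $\sigma(x)=1/(1+e^{-x})$. The weighted loss of [7], based on Vigna's weighted Kendall-tau [14], is

$$\tilde L_W(\theta)=\sum_{v\in[\succ]}\sum_{i<j}w(i,j)\,\sigma(\theta_{v[j]}-\theta_{v[i]}),\tag{1}$$

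where $v[i]$ is the agent in position $i$ of $v$ and $w>0$. Standard SCO has $w\equiv1$. The *weighted margin* $M_W(a,b)$ is defined like $M(a,b)$, with each vote weighted according to the positions it gives $a$ and $b$.

The standard loss decreases in the rating of a Condorcet winner. On a box of ratings, a global minimum therefore puts the winner at the upper bound, possibly tied with others [8]. Koivula [7] extends this to (1) for complete votes, provided that the winner's smallest margin exceeds $n(w_{\max}-w_{\min})/(w_{\max}+w_{\min})$.

The closest convergence result we know is that of Mei et al. [12]: the softmax gradient bandit algorithm finds the best arm at any constant learning rate. We borrow their idea of bounding accumulated noise by accumulated drift. Their induction follows the order of the mean rewards, which has no counterpart when majorities cycle. Slow convergence is known for specially built saddle points [3] and for softmax policy gradient [9], but those constructions do not concern (1).

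## 3 MOTIVATION

A Condorcet winner's rating rises in expectation at every step. This alone does not put it first, because a rival with large margins over other agents may rise faster. Moreover, the interaction between two agents decays exponentially with their rating gap. A winner that falls behind exerts almost no pull on the leader.

The usual descent argument for SGD is also unavailable. At a large learning rate the loss need not decrease, even in expectation, and evenly matched agents may trade places forever. We therefore work with the rating gaps themselves.

## 4 CONVERGENCE OF SCO

Let $\phi=\sigma'$. This function is even and satisfies

$$\tfrac14e^{-|x|}\le\phi(x)\le\min\{e^{-|x|},\tfrac14\},\qquad|\phi'(x)|\le\tfrac1{10}.\tag{2}$$

We study the updates

$$\theta_a(t+1)=\theta_a(t)+\alpha_t\sum_{b}X_t(a,b)\,\phi\big(\theta_a(t)-\theta_b(t)\big).\tag{3}$$

Here $\theta(0)\in\mathbb R^m$ is arbitrary, and $X_t$ is a random antisymmetric matrix with entries in $[-1,1]$. The learning rates $\alpha_t\in(0,\alpha]$ are deterministic, and $S_t=\sum_{u<t}\alpha_u\to\infty$. We write $\mathcal F_t$ for the history before $X_t$ is drawn. Three cases are of interest:

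- **Standard SCO:** $X_t$ is the average of $\chi_v$ over a fresh, uniformly sampled batch, or over the whole profile.
- **Vote-weighted SCO [7]:** each $\chi_v(a,b)$ is first multiplied by $w(i,j)/w_{\max}$, where $i<j$ are the positions of the two agents in $v$.
- **Leaderboard-weighted SCO:** the same, but $i<j$ are their positions in the ranking induced by $\theta(t)$, with ties broken in a fixed order.

The third variant adapts an idea from LambdaRank [2], which scales pairwise gradients using current ranks. The implementations in [7, 8] also clip ratings to a box. We return to clipping in Section 4.2.

### 4.1 Theoretical Properties

Partition $\mathcal A$ into nonempty sets $P$ and $Q$, and let $J=|P||Q|$. Define the *lead* and the *deficit* of $P$ by

$$\Lambda(t)=\min_{p\in P}\theta_p(t)-\max_{q\in Q}\theta_q(t),\qquad\Delta(t)=\max\{0,-\Lambda(t)\}.$$

**Theorem 1 (Condorcet guarantee for SGD).** Suppose that $\mathbb E[X_t(p,q)\mid\mathcal F_t]\ge\gamma>0$ for all $t$, $p\in P$ and $q\in Q$.

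(i) **Convergence.** Almost surely, $\Lambda(t)\to\infty$.

(ii) **Time bound.** Let $\ell\ge1$ and $0<\delta<1$. With probability at least $1-\delta$, we have $\Lambda(t)\ge\ell$ simultaneously for all $t$ such that

$$S_t\ge\exp\Big(2^{O(mJ)}\Big[\Delta(0)+\ell+\log\frac1\gamma+\frac\alpha\gamma\log\frac2\delta\Big]\Big).$$

If the $X_t$ are deterministic, the last term in the brackets can be replaced by $\alpha$.

Beyond boundedness, nothing is assumed about comparisons within $P$ or within $Q$.

**Proof.** We settle the pairs of $P\times Q$ one at a time. We show that pairs with very large gaps keep large gaps, and that some further pair must eventually acquire one. A single gap can drift the wrong way, so both arguments use averages of gaps.

For a pair $e=(p,q)\in P\times Q$, write $x_e=x_{pq}=\theta_p-\theta_q$. One step changes $x_e$ by at most $\alpha m/2$.

A *rectangle* is a nonempty set $R=U\times V\subseteq P\times Q$. Its *size* is $\|R\|=|U|+|V|$. There are fewer than $2^m$ rectangles. A pair $(p,q)$ *touches* $R$ if $p\in U$ or $q\in V$. Let $G_R$ be the average of $x_e$ over $R$, and put

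$$\kappa_R=\sum_{e\text{ touches }R}\phi(x_e),\qquad\lambda_R=\sum_{p\in U,\ p'\in P\setminus U}\phi(\theta_p-\theta_{p'})+\sum_{q\in V,\ q'\in Q\setminus V}\phi(\theta_q-\theta_{q'}).$$

Fix the constants

$$\beta=\frac\gamma{2m},\qquad\xi=16^{-m}\beta,\qquad C=\frac{\alpha m^2}{\xi}\log\frac{2^{m+1}(J+1)}{\delta}.$$

Call $R$ *sealed* when $\lambda_R\le\beta\kappa_R$.

The quantity $G_R$ is the mean rating of $U$ minus that of $V$. In its increment, interactions within $U$ and within $V$ cancel. Each touching pair $e$ contributes $\alpha_tX_t(e)\phi(x_e)$ times a coefficient in $[1/m,2]$. The remaining terms total at most $\alpha_t\lambda_R$ in absolute value. Hence, if $R$ is sealed at time $t$,

$$\mathbb E[G_R(t+1)-G_R(t)\mid\mathcal F_t]\ge\beta\alpha_t\kappa_R(t),\qquad|G_R(t+1)-G_R(t)|\le3\alpha_t\kappa_R(t).\tag{4}$$

**Step 1: Controlling the noise.** Let $t_0$ be a stopping time, and condition on the history up to $t_0<\infty$. Let $A_R(t)$ be the sum of $\alpha_u\kappa_R(u)$ over those $u\in[t_0,t)$ at which $R$ is sealed. We claim that, with probability at least $1-\delta/(J+1)$,

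$$G_R(t)-G_R(u)\ge\beta\big(A_R(t)-A_R(u)\big)-2\xi A_R(t)-2C\tag{5}$$

for all $R$ and all $t_0\le u\le t$ such that $R$ is sealed throughout $[u,t)$.

Let $Z_R(t)$ be the sum of the conditionally centered increments of $G_R$ over the sealed steps in $[t_0,t)$. Put $y=\xi/(\alpha m^2)$. We have $\alpha_t\kappa_R\le\alpha m^2/16$. By (4) and Hoeffding's lemma, the increment $dZ_R$ at a sealed step satisfies

$$\mathbb E[e^{\pm y\,dZ_R}\mid\mathcal F_t]\le e^{4.5y^2\alpha_t^2\kappa_R^2}\le e^{y\xi\alpha_t\kappa_R}.$$

So both processes $\exp(y(\pm Z_R-\xi A_R))$ are supermartingales starting at $1$. By Ville's inequality, each ever exceeds $e^{yC}$ with probability at most $e^{-yC}$. A union bound gives $|Z_R|\le\xi A_R+C$ for all $R$ and all times, with the claimed probability. Together with (4), this proves (5). If the $X_t$ are deterministic, then $Z_R=0$ and we take $C=0$.

**Step 2: Finding sealed rectangles.** Let $D\subseteq P\times Q$, and let

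$$\rho\ge\rho_*:=\max\{\log(4m^2/\beta),\ \alpha m,\ C,\ \ell\}.$$

Call the ratings *split* if $x_e\ge8\rho$ on $D$ and $x_e\le\rho$ off $D$. For split ratings we prove two facts.

(a) If a rectangle $R\subseteq D$ is not sealed, there is a rectangle $R'$ with $R\subset R'\subseteq D$, $\|R'\|=\|R\|+1$ and $G_{R'}\le2G_R$.

(b) If $D\ne P\times Q$, there is a rectangle $R_D$, depending only on $D$, that is sealed, is disjoint from $D$, and contains a pair with $x_e=\Lambda$.

First, whenever $(p,q)\in D$ and $(p',q)\notin D$,

$$\theta_p-\theta_{p'}=x_{pq}-x_{p'q}\ge|x_{p'q}|+6\rho.\tag{6}$$

Second, if $R=U\times V$ is not sealed, some term of $\lambda_R$ exceeds $\beta\kappa_R/m^2$. Negating the ratings and exchanging $P$ with $Q$ preserves all gaps. We may thus assume that this term belongs to some $p\in U$ and $p'\in P\setminus U$. By (2) and the choice of $\rho$,

$$|\theta_p-\theta_{p'}|<|x_e|+\rho\quad\text{for every }e\text{ touching }R.\tag{7}$$

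For (a), take $R'=(U\cup\{p'\})\times V$. For each $q\in V$, the pair $(p',q)$ touches $R$. It must lie in $D$, since otherwise (6) contradicts (7). Thus $R'\subseteq D$.

Applying (7) to the smallest gap in $R$ gives $|\theta_p-\theta_{p'}|\le2G_R$. All gaps in $R$ are positive, so $\theta_p$ exceeds the mean of $V$ by at most $|U|G_R$. Therefore

$$G_{R'}\le\frac{|U|G_R+(|U|+2)G_R}{|U|+1}=2G_R.$$

For (b), the rows $\{q:(p,q)\in D\}$ are nested. Otherwise, for suitable agents, the identity $x_{pq}+x_{p'q'}=x_{pq'}+x_{p'q}$ would give $16\rho\le2\rho$. The columns are nested for the same reason.

Let $U$ consist of the agents of $P$ with the smallest row, and $V$ of the agents of $Q$ with the smallest column. Put $R_D=U\times V$. Take any $(p_0,q_0)\notin D$. For $(p,q)\in R_D$, minimality gives first $(p,q_0)\notin D$ and then $(p,q)\notin D$.

For $p\in U$ and $p'\in P\setminus U$, some $q$ has $(p',q)\in D$ and $(p,q)\notin D$. By (6), $\theta_{p'}-\theta_p\ge|x_{pq}|+6\rho$. This excludes (7), and it shows that the lowest-rated agent of $P$ lies in $U$. The symmetric argument applies to $V$, proving (b).

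**Step 3: Large gaps persist.** Suppose that $x_e(t_0)\ge8^m\rho$ on $D$ and that (5) holds. Let $t_1\le\infty$ be the first time $t\ge t_0$ at which some pair outside $D$ has $x_e>\rho$. Define

$$h_R(t)=8^{\|R\|-1}\Big(\rho+\xi\sum_{R''\subseteq R}A_{R''}(t)\Big),$$

where the sum is over rectangles. We claim that

$$G_R(t)\ge h_R(t)\quad\text{for all rectangles }R\subseteq D\text{ and all finite }t\in[t_0,t_1].\tag{8}$$

For single pairs, (8) gives $x_e(t)\ge8\rho$ on $D$.

Since $\kappa_{R''}\le\kappa_R$ for $R''\subseteq R$, one step raises $h_R$ by at most $\beta\alpha_t\kappa_R/8\le\rho/2$. One step changes $G_R$ by at most $\rho/2$.

We prove (8) by induction on $t$. By the induction hypothesis, the ratings are split throughout $[t_0,t)$. Fix $R\subseteq D$, and let $u\in[t_0,t]$ be smallest such that $R$ is sealed throughout $[u,t)$. Then $G_R(u)\ge2h_R(u)$:

- If $u=t_0$, this follows from $G_R(t_0)\ge8^m\rho$.
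- If $u>t_0$, then $R$ is not sealed at time $u-1$. At that time, (a) and the induction hypothesis give $G_R\ge G_{R'}/2\ge h_{R'}/2\ge4h_R$. Since $h_R\ge8\rho$, the one-step bounds give $G_R(u)\ge2h_R(u)$.

On $[u,t)$, $h_R$ grows by at most $\beta(A_R(t)-A_R(u))/8$. So (5) yields

$$G_R(t)\ge2h_R(t)-2\big(\xi A_R(t)+\rho\big)\ge h_R(t),$$

which proves (8).

**Step 4: Another gap becomes large.** Keep the assumptions of Step 3, and suppose that $D\ne P\times Q$. Put $H=m^2(\Delta(t_0)+\rho)$. We claim that

$$t_1<\infty,\qquad\Delta(t_1)\le H,\qquad S_{t_1}-S_{t_0}\le\alpha+8He^H/\beta.\tag{9}$$

This is clear if $t_1=t_0$. Otherwise, by Step 3 and (b), the rectangle $R=R_D$ is sealed throughout $[t_0,t_1)$. For $t$ in this interval, (5) gives

$$\rho\ge G_R(t)\ge-\Delta(t_0)+\tfrac12\beta A_R(t)-2\rho.$$

Hence $A_R(t)\le2H/\beta$. The gaps in $R$ are at most $\rho$, and their average is at least $-\Delta(t_0)-2\rho$. Each is therefore at least $-J(\Delta(t_0)+3\rho)\ge-3H/4$.

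It follows that $\Delta(t)\le3H/4$ and $\kappa_R(t)\ge e^{-H}/4$ throughout the interval. Thus $S_t-S_{t_0}\le8He^H/\beta$ there, so the interval is finite. Accounting for its last step gives (9).

**Step 5: Settling all pairs.** We run stages $j=0,\dots,J$ with thresholds $\rho_j=8^{m(J-j)}\rho_*$. Stage $0$ starts at time $0$ with $D=\emptyset$. Stage $j$ ends as soon as a pair outside $D$ has a gap above $\rho_j$. We then add one such pair to $D$ and start stage $j+1$.

With probability at least $1-\delta$, (5) holds in every stage that is reached. Assume this event. Since $\rho_j=8^m\rho_{j+1}$, Step 3 shows that its own hypothesis passes from each stage to the next. By Step 4, stages $0,\dots,J-1$ all end. In stage $J$ we have $D=P\times Q$, so Step 3 gives $\Lambda\ge8\rho_*\ge\ell$ forever.

By (9), each stage multiplies $\Delta+\rho_0$ by at most $2m^2$. Every value of $H$ is therefore at most $2^{O(mJ)}(\Delta(0)+\rho_*)$. Summing the durations in (9), and using $1/\beta\le e^{\rho_*}$ and $\alpha\le\rho_*$, proves (ii). Part (i) follows because $\ell$ and $\delta$ are arbitrary. □

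**Corollary 1 (Unconditional top-weighting).** Run standard SCO, or leaderboard-weighted SCO with any positive weights, on any profile. Almost surely, from some step onward, every dominant set is ranked strictly above its complement. In particular, a Condorcet winner is ranked first. If the majority relation is a linear order, the entire ranking equals that order.

**Proof.** Leaderboard weights are $\mathcal F_t$-measurable. Theorem 1 therefore applies to each proper dominant set with $\gamma=w_{\min}/(nw_{\max})$. □

**Corollary 2 (Vote weights).** The same conclusions hold for vote-weighted SCO with $M_W$ in place of $M$.

**Proof.** Here $\mathbb E[X_t\mid\mathcal F_t]=M_W/(nw_{\max})$. □

The margin condition of [7] makes all of the winner's weighted margins positive. It therefore guarantees success for SGD as well.

> **Example 1 (Two uses of the same weights).** Take three votes $A\succ C\succ B$, three votes $B\succ C\succ A$, and one vote $C\succ A\succ B$. The majority order is $C\succ A\succ B$.
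>
> Hyperbolic weights are $w(0,1)=\frac32$, $w(0,2)=\frac43$ and $w(1,2)=\frac56$. They give $M_W(A,B)=\frac56$, $M_W(B,C)=\frac23$ and $M_W(A,C)=\frac12$.
>
> With vote weights, the Condorcet winner $C$ almost surely ends up **last**. With leaderboard weights, it almost surely ends up **first**.

### 4.2 Local Minima and Rating Bounds

**Proposition 1 (No local minima).** Unless all weighted margins vanish, $\tilde L_W$ has no local minimum in $\mathbb R^m$.

**Proof.** Substitute $u_a=e^{\theta_a}$. The loss becomes a linear combination of the functions $f=u_b/(u_a+u_b)$. Each satisfies

$$u_a\frac{\partial^2f}{\partial u_a^2}+u_b\frac{\partial^2f}{\partial u_b^2}=\frac{2u_au_b-2u_au_b}{(u_a+u_b)^3}=0.$$

(This is the classical martingale property of allele frequencies under neutral drift.) So the elliptic operator $\sum_au_a\,\partial^2/\partial u_a^2$ annihilates the loss.

Hopf's strong maximum principle [6, Theorem 3.5] says that a solution of such an equation with an interior minimum on a ball is constant on that ball. By analyticity, the loss is then constant everywhere. Now let the rating gaps tend to infinity along two rankings that differ by swapping adjacent agents $a$ and $b$. The limits differ by $\pm M_W(a,b)$, which must be zero. □

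Ratings also move slowly enough that a box of logarithmic width is never touched.

**Proposition 2 (Range of the ratings).** Let $\theta(0)=0$, $S\ge1$ and $g=\log(m^2S)+\alpha m^2$. Then $|\theta_a(t)|\le1+mg/2$ whenever $S_t\le S$.

**Proof.** Write $\theta(Y)=\sum_{a\in Y}\theta_a$. We show by induction on $t$ that $\theta(Y)\le|Y|(m-|Y|)g/2+S_t/S$ for every set $Y$. For $Y=\emptyset$ and $Y=\mathcal A$, the sum is always zero.

A step changes $\theta(Y)$ by less than $\alpha m^2/2$, so we need only consider sets within that distance of their bound. For such a set, and for $a\in Y$ and $b\notin Y$,

$$\theta_a-\theta_b=2\theta(Y)-\theta(Y\setminus\{a\})-\theta(Y\cup\{b\})\ge\log(m^2S).$$

By (2), $\theta(Y)$ then grows by at most $\alpha_t/S$. This completes the induction. Apply the bound to singletons, and to $-\theta$. □

Theorem 1(ii) thus also describes the clipped algorithm up to any horizon $S$, if it starts at the center of a box with half-width at least $1+mg/2$.

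## 5 LOWER-BOUND SETUP

We now run standard SCO with full batches, $\theta(0)=0$, and a fixed learning rate $\alpha\in(0,1]$. For $n\ge2$, Theorem 1 separates all dominant sets within $n^{2^{O(m^3)}}/\alpha$ steps. This is polynomial in $n$ for each fixed $m$. We will show that the degree must grow with $m$.

### 5.1 Profiles

Take a fixed acyclic directed graph. Each node $u$ is a *class* of $\mu_u$ agents. Each arc $e=(u,u')$ has a positive integer *multiplicity* $\nu_e$ and a *delay* $k_e\in\{0,\dots,W\}$. At least one delay is zero.

Given a large integer $N$, the profile contains $\nu_eN^{W-k_e}$ two-agent votes $a\succ b$ for each arc $e=(u,u')$, each $a\in u$ and each $b\in u'$. Thus $n=\Theta(N^W)$. Asymptotic constants may depend on the graph and on $\alpha$.

Agents in a class always share a rating $\theta_u$. Write $x_e=\theta_u-\theta_{u'}$. In each step, arc $e$ transfers a total rating of

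$$\alpha\mu_u\mu_{u'}\nu_eN^{W-k_e}\phi(x_e)/n=\Theta(N^{-k_e}e^{-|x_e|})\tag{10}$$

from $u'$ to $u$. We call the accumulated transfer the *flux* $f_e$. Then $\mu_u\theta_u$ equals the flux of the arcs leaving $u$ minus that of the arcs entering $u$.

A *chain of length $i$* is a path of $i+1$ classes of equal size. Its $j$th arc has delay zero and multiplicity $\nu_j=j(i+1-j)$. Its first class is its *head*.

**Lemma 1 (Chains stay ordered).** Suppose that the arcs of delay zero form disjoint chains, apart from at most one extra arc. The extra arc, if present, has multiplicity $i+1$. It runs from a single agent outside the chains to the head of a chain with length $i\ge1$ and class size at least $i+1$. Then, for large $N$, every arc of delay zero has $x_e\ge0$ at every step.

**Proof.** Consider a chain of length $i$ and class size $\mu$. Put $\eta=\alpha\mu N^W/n$ and $\nu_0=\nu_{i+1}=0$. The chain's own arcs change its $j$th gap by

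$$\eta\big(2\nu_j\phi(x_j)-\nu_{j-1}\phi(x_{j-1})-\nu_{j+1}\phi(x_{j+1})\big).$$

Since $\eta\nu_j\le1$, the map $x\mapsto x+2\eta\nu_j\phi(x)$ is increasing. So if $x_j\ge0$, these arcs leave the gap at least $\eta(2\nu_j-\nu_{j-1}-\nu_{j+1})/4=\eta/2$. The extra arc subtracts at most $\eta/4$, and all other arcs subtract $O(\eta/N)$.

In the same way, a nonnegative gap of the extra arc is mapped to at least $\eta(i+1-\nu_1)/4-O(\eta/N)$. This is positive because $\nu_1=i$. □

### 5.2 The Scaling Limit

From now on, divide all ratings and fluxes by $\log N$, and define the *clock* $s=\log_N(1+t)$. Interpolate the points $(s,f)$ linearly, and parametrize the curve by $z=s+\sum_ef_e$.

Every coordinate is nondecreasing and $1$-Lipschitz in $z$. By the Arzelà–Ascoli theorem, any sequence $N\to\infty$ has a subsequence whose curves converge locally uniformly. We call the limit a *limit path*. Define the *cost* of the clock to be $s$, and the cost of $f_e$ to be $k_e+|x_e|$.

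**Lemma 2 (Rules for limit paths).** Every limit path has the following properties.

(a) A coordinate is constant near any point at which its cost is not the smallest.

(b) The quantity $\min_e(k_e+\max\{x_e,0\})$ is nondecreasing.

(c) If the longest directed path has $L$ arcs, then $|\theta_u|\le Ls$ for every class $u$.

**Proof.** (a) By (10), one step increases each flux by $\Theta(N^{-\mathrm{cost}}/\log N)$, and the same holds for the clock. Suppose that one cost exceeds another at some point. On a neighborhood, the first coordinate then grows by $o(1)$ times the growth of the second, which is bounded.

(b) By (2), the loss divided by $n$ has a Hessian of norm at most $1/5$. Gradient descent with $\alpha\le1$ therefore never increases it. Its value is $\Theta(N^{-\min_e(k_e+\max\{x_e,0\})})$.

(c) By (a), a rating can rise only where one of its outgoing arcs has $|x_e|\le s$. Induction from the sinks gives the upper bound. The lower bound is symmetric. □

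The flux of an arc $(u,u')$ is at most minus the total rating of the agents in $u'$ and the classes reachable from it. By (c), fluxes are therefore bounded while $s$ is bounded. Hence the clock takes every positive value.

Call the first point with clock value $s>0$ the *arrival at $s$*. The clock is not locally constant there, so (a) gives

$$|x_e|\ge s-k_e\quad\text{for every arc }e,\text{ at every arrival.}\tag{11}$$

Finally, suppose that a strict inequality between two ratings holds at all points with clock $s_0$, on every limit path. Then it holds at step $\lfloor N^{s_0}\rfloor$ for all large $N$. Otherwise, a subsequence of counterexamples would converge to a point violating it.

## 6 LOWER-BOUND RESULTS

**Theorem 2 (No polynomial time bound).** Fix $\alpha\in(0,1]$ and an integer $r\ge9$. There are profiles with acyclic majority relations and arbitrarily large $n$ on which full-batch SCO, started from equal ratings, behaves as follows.

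(i) **Condorcet winner.** With $m=r^{O(r)}$ agents, a Condorcet winner is rated strictly below another agent at some step $t\ge n^{r/9}$.

(ii) **Smith set.** With $m=8r^2+2r$ agents, the whole Smith set is rated strictly below another agent at some step $t\ge n^{\sqrt m/9}$.

**Proof.** *Part (i).* We build a ladder that lifts an agent $a$ and then collapses before the winner $c$ can climb it.

Let $K=300r^5$. The graph has four components:

- **Chains.** For $i=0,\dots,r$, chain $i$ has length $i$ and class size $K^{r+1-i}$. Write $y_i$ for the rating of its head.
- **Links.** For $i=1,\dots,r$, link $i$ runs from head $i-1$ to head $i$. It has multiplicity $1$ and delay $k_i=2r-i$.
- **The rival.** Agent $a$ has an arc to head $r$, with multiplicity $r+1$ and delay $0$.
- **The winner.** Agent $c$ has an arc to every other class, with multiplicity $1$ and delay $W=4r$.

The graph is acyclic, $c$ is a Condorcet winner, and $m=r^{O(r)}$. Lemma 1 applies. Consider any limit path while $s\le r^2$. The longest directed path has $2r+1$ arcs, so all ratings have absolute value at most $3r^3$.

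**Step 1: The heads rise.** Among the arcs joining chain $i$ to the rest of the graph, call all except link $i$ *minor*. The arcs from $c$ have total flux $\theta_c\le3r^3$. The arc from $a$ thus has flux at most $6r^3$. The flux of link $i+1$ is at most $3r^3$ times the number of agents in later chains, hence at most $6r^3(r+1)K^{r-i}$.

So the minor arcs of chain $i$ have total flux at most $15r^4K^{r-i}$. They move the ratings of its classes by a total of at most $\varepsilon=15r^4/K=1/(20r)$.

Apart from minor arcs, only a gap's own flux can enlarge it, and only when the gap is at most $s$. Every gap in a chain is therefore at most $s+\varepsilon$. The chain's mean rating is at most $\varepsilon$. The head's rating equals this mean plus a nonnegative combination of the gaps with total weight $i/2$. Hence

$$y_i\le is/2+\tfrac1{10}.\tag{12}$$

Suppose that $i=0$, or that link $i$ has no flux yet. At the arrival at the current clock value, the mean is at least $-\varepsilon$. The gaps are at least $s$, by Lemma 1 and (11). Since that arrival, only minor arcs can have lowered the head. Hence

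$$y_i\ge is/2-\tfrac1{10}.\tag{13}$$

While link $i$ has no flux, its cost is thus at least $k_i+s/2-\frac15$. This exceeds $s$ when $s\le2k_i-1$. By Lemma 2(a), link $i$ has no flux throughout $s\le2k_i-1$.

In particular, at the arrival at $s=2r-1$, we have $\theta_a\ge y_r+s\ge r^2$.

**Step 2: The ladder collapses.** We show for $i=r,r-1,\dots,1$ that $y_{i-1}>y_i$ from the arrival at $s=2k_i+1$ onward.

At that arrival, link $i-1$, if it exists, still has no flux. By (12) and (13), $y_i-y_{i-1}\le k_i+\frac7{10}$. But (11) gives $|y_i-y_{i-1}|\ge k_i+1$. Hence $y_{i-1}>y_i$ there.

At the same point, all arcs of delay zero and all links $j\ge i$ have nonnegative gaps, by Lemma 1 and induction. Their costs are at least $2k_i+1$. Every other arc has delay at least $k_i+1$. By Lemma 2(b), $\min_e(k_e+\max\{x_e,0\})\ge k_i+1$ from then on. So the gap of link $i$ stays at least $1$, as required.

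From the arrival at $4r-1$ onward, every class in every chain is therefore rated at most $y_0\le\frac1{10}$.

**Step 3: The winner is left behind.** The arcs from $c$ have no flux while $s<4r$. Consider $4r\le s\le r^2/2$, and suppose that the arc $(c,a)$ has no flux yet. Then $\theta_a\ge r^2$, since no other arc lowers $a$. Also, $c$ can rise only within distance $s-4r$ of a chain class, so $\theta_c\le s$.

The cost of $(c,a)$ is then at least $4r+r^2-s>s$, so its flux remains zero. Thus $\theta_a>\theta_c$ at all points with clock $r^2/2$. For large $N$, this inequality holds at step $\lfloor N^{r^2/2}\rfloor=\Theta(n^{r/8})$, which exceeds $n^{r/9}$.

*Part (ii).* Take one chain of single agents $q_1,\dots,q_{2r}$ and one class $P$ of size $8r^2$. Add an arc of multiplicity $1$ and delay $W=1$ from $P$ to each $q_j$. Then $P$ is the Smith set and $n=\Theta(N)$.

The ratings sum to zero, so Lemma 2(c) gives $0\le\theta_P\le s/2$. At the arrival at $1$, the arcs from $P$ have no flux and all gaps in the chain equal $1$. So $q_1,\dots,q_r$ are rated above $P$ there.

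For $j\le r$, let $z_j$ be the first later point at which $\theta_{q_j}-\theta_P\le s-1$. Let $s_j\ge1$ be its clock value, with $s_j=\infty$ if there is no such point. By Lemma 1, $z_r\le\dots\le z_1$. We bound $s_1$ from below, and may assume that it is finite.

Up to $z_j$, the arcs from $P$ to $q_1,\dots,q_j$ have no flux. Up to that point, the mean rating $F_j$ of these agents is therefore nondecreasing, and the consecutive gaps between them are at most $s$. At $z_j$ this gives

$$F_j\le\tfrac32s_j-1+\tfrac{j-1}2s_j=\tfrac{j+2}2s_j-1.$$

For $j<r$, consider the arrival at $s_{j+1}$, which is no later than $z_j$. There $\theta_{q_{j+1}}\ge s_{j+1}-1$, and all gaps in the chain are at least $s_{j+1}$. So $F_j\ge\frac{j+3}2s_{j+1}-1$.

Hence $s_j\ge\frac{j+3}{j+2}s_{j+1}$, and multiplying these inequalities gives $s_1\ge(r+2)/3$. For large $N$, agent $q_1$ is thus rated above $P$ at step $\lfloor N^{(r+1)/3}\rfloor\ge n^{r/3}$. Finally, $r\ge\sqrt m/3$. □

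**Corollary 3 (Vote weights do not restore polynomial time).** Theorem 2 also holds for vote-weighted SCO with any positive weights. For standard SCO, it also holds with complete votes.

**Proof.** On two-agent votes, the weights only rescale the learning rate. For the second claim, use McGarvey's construction [10]. Replace each vote $a\succ b$ by $a\succ b\succ\pi$ and $\bar\pi\succ a\succ b$, where $\pi$ orders the other agents and $\bar\pi$ is its reverse. This preserves $M/n$, and hence the iterates. □

## 7 DISCUSSION

### 7.1 Choice of Weighting

A vote weight depends on the vote being counted, so it can reverse the sign of an expected comparison. A leaderboard weight is fixed before the vote is drawn, so it cannot. This explains why Corollary 1 is compatible with the negative result of [7].

The same reasoning covers adaptive matchmaking. If head-to-head win probabilities are fixed, Theorem 1 applies whenever each pair across the partition is scheduled with conditional probability bounded away from zero.

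### 7.2 Guarantees and Observed Performance

Koivula [7] proposed two causes for the failures of standard SCO. Proposition 1 shows that local minima can only be created by the rating bounds. Theorem 2 shows that flat regions are a real obstacle, even with exact gradients and no majority cycles. Corollary 3 shows that vote weights do not remove this obstacle in the worst case. Our results do not determine why they help on PrefLib data.

### 7.3 Limitations and Future Work

The almost-sure guarantee needs unclipped ratings. In a fixed box, with two agents and a constant learning rate, long runs of minority votes reverse the ranking infinitely often. Proposition 2 covers wide boxes over finite horizons, but does not certify the default box $[0,100]$.

Our time bound is far too large to serve as a stopping rule. For dominant sets, the optimal exponent of $n$ lies between $\Omega(\sqrt m)$ and $2^{O(m^3)}$. The lower bounds use exact gradients, and we have not extended them to minibatches or leaderboard weights. It would also be useful to compare SCO with dynamics based on maximal lotteries [11] when only the winner is needed.

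## 8 CONCLUSION

The Condorcet guarantee of SCO does not depend on finding a global minimum. Unclipped SGD almost surely satisfies the extended Condorcet criterion from some step onward, for any initialization and any constant learning rate. It continues to do so under every positive leaderboard weighting. However, no polynomial in the numbers of agents and votes bounds the wait, even with exact gradients.

## REFERENCES

[1] Zhiyu An, Duaa Nakshbandi, and Wan Du. 2026. Differential Voting: Loss Functions for Axiomatically Diverse Aggregation of Heterogeneous Preferences. arXiv:2601.18824.

[2] Christopher Burges, Robert Ragno, and Quoc Le. 2006. Learning to Rank with Nonsmooth Cost Functions. In *Advances in Neural Information Processing Systems* 19.

[3] Simon S. Du, Chi Jin, Jason D. Lee, Michael I. Jordan, Barnabás Póczos, and Aarti Singh. 2017. Gradient Descent Can Take Exponential Time to Escape Saddle Points. arXiv:1705.10412.

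[4] Cynthia Dwork, Ravi Kumar, Moni Naor, and D. Sivakumar. 2001. Rank Aggregation Methods for the Web. In *Proceedings of WWW*, 613–622.

[5] Luise Ge, Daniel Halpern, Evi Micha, Ariel D. Procaccia, Itai Shapira, Yevgeniy Vorobeychik, and Junlin Wu. 2024. Axioms for AI Alignment from Human Feedback. arXiv:2405.14758.

[6] David Gilbarg and Neil S. Trudinger. 2001. *Elliptic Partial Differential Equations of Second Order*. Springer.

[7] Santeri Koivula. 2026. Weighted Soft Condorcet Optimization. In *8th Games, Agents, and Incentives Workshop (GAIW-26)*.

[8] Marc Lanctot, Kate Larson, Michael Kaisers, Quentin Berthet, Ian Gemp, Manfred Diaz, Roberto-Rafael Maura-Rivero, Yoram Bachrach, Anna Koop, and Doina Precup. 2025. Soft Condorcet Optimization for Ranking of General Agents. In *Proceedings of AAMAS*, 1253–1262.

[9] Gen Li, Yuting Wei, Yuejie Chi, Yuantao Gu, and Yuxin Chen. 2021. Softmax Policy Gradient Methods Can Take Exponential Time to Converge. In *Proceedings of COLT*.

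[10] David C. McGarvey. 1953. A Theorem on the Construction of Voting Paradoxes. *Econometrica* 21, 4, 608–610.

[11] Roberto-Rafael Maura-Rivero, Marc Lanctot, Francesco Visin, and Kate Larson. 2025. Jackpot! Alignment as a Maximal Lottery. arXiv:2501.19266.

[12] Jincheng Mei, Bo Dai, Alekh Agarwal, Sharan Vaswani, Anant Raj, Csaba Szepesvári, and Dale Schuurmans. 2024. Small Steps No More: Global Convergence of Stochastic Gradient Bandits for Arbitrary Learning Rates. In *Advances in Neural Information Processing Systems* 37. arXiv:2502.07141.

[13] John H. Smith. 1973. Aggregation of Preferences with Variable Electorate. *Econometrica* 41, 6, 1027–1041.

[14] Sebastiano Vigna. 2015. A Weighted Correlation Index for Rankings with Ties. In *Proceedings of WWW*, 1166–1176.
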